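\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\cZ}{{\cal Z}}
\newcommand{\cP}{{\cal P}_<}
\newcommand{\cN}{{\cal N}}
\newcommand{\eps}{\epsilon}

\begin{document}

\title{\bf ONE STEP REPLICA SYMMETRY BREAKING FROM THE SHIFT OF A SINGLE ENERGY LEVEL}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bouchaud and M\'ezard found that the low temperature statistics of independent energy levels, with a density decaying as $|E|^{-\alpha}\exp(-B|E|^\delta)$ at $-\infty$, is exactly described by one step replica symmetry breaking. We give a short proof, valid for all $\delta>0$. Once the occupied energies are located to leading order, a change of variable on one level produces Parisi's counting rule at $n=0$. No limiting point process, integral transform or Gaussian identity is needed. The argument extends to the frozen phase of the $d$-dimensional model with harmonic confinement, and hence to its Burgers velocity field. It also covers the frozen phase of stationary Gaussian lattice fields whose inverse spectral density is integrable.
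\end{abstract}

\section{Introduction}

In the one step replica symmetry breaking ({\sc rsb}) scheme, the Boltzmann weights of a disordered system are described by a counting problem: one draws a few objects out of $n$, arranged in groups of size $m$, and sets $n=0$ in the answer \cite{MPV}. Bouchaud and M\'ezard \cite{BM} identified this prescription with the Gumbel class of extreme value statistics. For the Random Energy Model ({\sc rem}) \cite{REM} with a generalized exponential tail, they computed the free energy and the moments of the weights both directly and with replicas, and found the same results. They then carried the comparison over to a spatial model and to decaying Burgers turbulence.

Three routes to such results are in use. The first shows that the low lying levels converge to a Poisson process, proves by truncation that the remaining levels can be discarded, and then calls on the theory of the limiting Poisson--Dirichlet weights \cite{Ruelle,Tal,BK}. It is still the one followed in recent work \cite{CF}; for non-Gaussian tails, see \cite{Jana} and the stable limit laws of \cite{BBM}. The second writes $\cZ^{-k}$ as a Laplace integral and evaluates it asymptotically near the ground state \cite{Der,DM}. Both require control of the partition function $\cZ$ up to a factor of order one. The third, through the Ghirlanda--Guerra identities \cite{GG}, avoids this. In the form given in \cite[Sect.~2.5]{BK}, however, it rests on Gaussian integration by parts and on a variance estimate for the energy, so that it treats only one member of the class.

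The proof below covers the whole class and needs only the leading order of $\log\cZ$. We move one occupied level by an amount of order $T$, and compare the change of its probability density with the change of the Boltzmann weights. This gives an inequality. Since the level can be moved either way, the inequality becomes an equation, which is the replica counting rule itself. Because we work with an inequality between non-negative quantities, atypical samples can simply be dropped, and the density need not even be continuous.

The closest earlier argument is the third one, of which ours is a one-sided, finite difference version. The factor by which the weights change is the one appearing in Panchenko's invariance identities \cite{Pan}, where it is obtained from the Ghirlanda--Guerra identities; here it comes directly from the density of levels. Looking at one level with all the others fixed is also how the distribution of a single weight is found in \cite{BM}. The preliminary level counting is Derrida's \cite{REM}.

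Section 2 states the result and Section 3 contains its entire proof. The last three sections give extensions.

\section{Extreme values and replica predictions}

\subsection{Scaling regime}

Let $E_1,\dots,E_M$ be independent, with a common density satisfying
\be
P(E)\sim A|E|^{-\alpha}\exp(-B|E|^\delta),\qquad E\to-\infty, \label{tail}
\ee
where $A,B,\delta>0$ and $\alpha$ is real. The distribution function $\cP(E)\sim P(E)/(B\delta|E|^{\delta-1})$ is again of the form (\ref{tail}). Define $E_c<0$ and $\rho$ by
\[
M\cP(E_c)=1,\qquad \rho=B\delta|E_c|^{\delta-1},
\]
so that $\rho|E_c|\sim\delta\log M$. Two properties follow by substitution in (\ref{tail}). As $M\to\infty$,
\begin{align}
M\cP(sE_c)&=M^{1-s^\delta+o(1)} &&\text{for fixed } s>0, \label{coarse}\\
P(E-h/\rho)/P(E)&\to e^{-h} &&\text{whenever } E/E_c\to1. \label{local}
\end{align}
The second is uniform for bounded $h$, and holds for $\cP$ as well. The ground state $E^*=\min_iE_i$ therefore obeys the Gumbel law:
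\be
\Pr[\rho(E^*-E_c)>u]=\Big(1-\frac{e^u+o(1)}{M}\Big)^M\to\exp(-e^u). \label{gumbel}
\ee

At temperature $T$, put
\[
z_i=e^{-E_i/T},\qquad \cZ=\sum_iz_i,\qquad w_i=z_i/\cZ,\qquad F=-T\log\cZ .
\]
All limits are taken with $\rho T\to\mu\in(0,\infty)$, and we set $\mu_c=\min(1,\delta)$. This includes the normalisation of \cite{BM}, where $M=2^N$, $B=N^{1-\delta}$ and $T$ is fixed, since that amounts to multiplying energies drawn with $B=1$ by $N^{1-1/\delta}$. In those units
\be
E_c/N\to-(\log2)^{1/\delta},\qquad \mu=T\delta(\log 2)^{(\delta-1)/\delta}. \label{units}
\ee

By {\it replicas} we mean states $i_1,i_2,\dots$ drawn independently with the weights $w_i$ of one sample. An overline denotes the average over the energies, and $\langle\cdot\rangle$ the average over both energies and replicas. The {\it pattern} of $k$ replicas is the partition of $\{1,\dots,k\}$ into groups occupying the same state. For example, $Y_k=\overline{\sum_iw_i^k}$ is the probability of the pattern with a single group.

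\subsection{The one step solution}

Draw without replacement from $n$ objects divided into groups of size $m$. If $\ell$ of the first $k$ draws came from a given group, the next one comes from that group with probability
\be
\frac{m-\ell}{n-k}\ \longrightarrow\ \frac{\ell-m}{k}\qquad(n\to0). \label{rule}
\ee
If $r$ groups have been met, the remaining probability $rm/k$ is that of meeting a new one. Multiplying these factors, one finds for a pattern $\sigma$ with groups of sizes $k_1,\dots,k_r$ the value
\be
p_m(\sigma)=\frac{m^{r-1}(r-1)!}{(k-1)!}\prod_{j=1}^r\ \prod_{a=1}^{k_j-1}(a-m). \label{parisi}
\ee
This is the one step prediction for the weights \cite{MPV,Der}. In probability theory (\ref{rule}) is known as the Chinese restaurant rule \cite{Pit}. For $m=1$ all replicas are in different states, which is the replica symmetric solution.

For $\delta>1$, the replica symmetric value of $F/E_c$ is
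\[
\phi_0(\mu)=\frac\mu\delta+\frac{\delta-1}{\delta}\,\mu^{-1/(\delta-1)};
\]
this is the function $f_0$ of \cite{BM}, rewritten using (\ref{units}). The one step value is $\phi_0(\mu/m)$, extremized over $0<m\le1$. Since $\phi_0$ decreases up to its minimum $\phi_0(1)=1$ and then increases, this selects $m=\min(\mu,1)$.

\subsection{The correspondence}

{\bf Theorem.} {\it Consider independent levels obeying (\ref{tail}), with $M\to\infty$ and $\rho T\to\mu\in(0,\infty)$.

i) The ground state follows the Gumbel law (\ref{gumbel}).

ii) $F/E_c$ tends to the one step value $\phi_0(\max(\mu,1))$ if $\delta>1$, and to $\max(1,\mu/\delta)$ if $\delta\le1$. The convergence is in probability, and also in mean if $\overline{|E_1|}<\infty$.

iii) The probability of every pattern $\sigma$ tends to $p_m(\sigma)$. Here $m=\mu$ if $\mu<\mu_c$, while $m=1$ if $\mu>\mu_c$ or if $\mu=1\le\delta$.}

\medskip
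The only point absent from iii) is the coexistence point $\mu=\delta<1$ of the first order transition, at which \cite{BM} makes no prediction. In the frozen phase $\mu<\mu_c$, iii) gives in particular
\[
Y_k\to\frac{\Gamma(k-\mu)}{\Gamma(k)\Gamma(1-\mu)} .
\]
Thus $Y_2\to1-\mu$, which vanishes at the transition if $\delta\ge1$ and jumps by $1-\delta$ otherwise. Since $Y_k=\langle w_{i_1}^{k-1}\rangle$ and moments determine a law on $[0,1]$, the weight of an occupied state has the limiting density
\be
\frac{w^{-\mu}(1-w)^{\mu-1}}{\Gamma(\mu)\Gamma(1-\mu)}, \label{beta}
\ee
which is the quantity $MwP(w)$ of \cite{BM}.

\section{A direct derivation}

Part i) has already been proved. We say that an event holds {\it typically} if its probability tends to one.

\subsection{Counting the levels}\label{count}

Write $E_i=s_iE_c$ and $\lambda=|E_c|/T$. Then $z_i=e^{\lambda s_i}$, $F/E_c=\lambda^{-1}\log\cZ$ and $\log M\sim\lambda\mu/\delta$. If $\cN(s)$ is the number of levels with $s_i>s$, property (\ref{coarse}) reads
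\[
e^{\lambda s}\,\overline{\cN(s)}=e^{\lambda[\varphi(s)+o(1)]},\qquad \varphi(s)=s+\frac\mu\delta(1-s^\delta).
\]

For $0<s<1$, the mean of $\cN(s)$ diverges and is at least its variance. By Chebyshev's inequality $\cN(s)$ typically exceeds half its mean, so $\cZ\ge e^{\lambda[\varphi(s)+o(1)]}$.

For the upper bound, take $\eps$ to be the inverse of an integer. Typically no $s_i$ exceeds $1+\eps$. For $s=\eps,2\eps,\dots,1$, the slice $s<s_i\le s+\eps$ contributes at most $e^{\lambda(s+\eps)}\cN(s)$ to $\cZ$. The last slice $s_i\le\eps$, which we label by $s=0$, contributes at most
\be
e^{\lambda\eps}\sum_i\min(z_i,1)\le e^{\lambda\eps}M. \label{bulk}
\ee
By Markov's inequality, each slice typically contributes less than $e^{\lambda[\varphi(s)+2\eps]}$. Hence, in probability,
\[
F/E_c\to\max_{0\le s\le1}\varphi(s).
\]
For $\delta>1$ the maximum is at $s=\min(1,\mu^{-1/(\delta-1)})$. For $\delta\le1$, $\varphi$ is convex and the maximum is at an end point. These are the values in ii). For convergence in mean, note that $s_1\le F/E_c\le\max_is_i+\lambda^{-1}\log M$. Uniform integrability follows from $\overline{|s_1|}\to0$ and from $\overline{(\max_i s_i-2)_+}\le M\,\overline{(s_1-2)_+}\to0$. This proves ii).\footnote{The mean energy is obtained as well, if $\overline{|E_1|}<\infty$. For $\mu<\mu_c$, the convex function $a\mapsto\lambda^{-1}\overline{\log\sum_ie^{a\lambda s_i}}$ tends to $a$ near $a=1$. Its derivative at $1$, which is $\langle E_{i_1}\rangle/E_c$, therefore tends to $1$.}

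When $\mu<\mu_c$, the maximum $\varphi(1)=1$ is reached only at $s=1$. For any $\gamma>0$ and small enough $\eps$, the slices with $s\le1-\gamma$ then carry a vanishing fraction of $\cZ$. Therefore
\be
E_{i_1}/E_c\to1\quad\text{in probability}\qquad(\mu<\mu_c). \label{edge}
\ee

\subsection{Shifting one level}\label{shift}

Let $\mu<\mu_c$, and let $i$ be the state of any given replica. By (\ref{local}) and (\ref{edge}), for every real $h$,
\be
R_h\equiv\frac{P(E_i-Th)}{P(E_i)}\to e^{-\mu h}\quad\text{in probability}. \label{R}
\ee
This is all we shall use.

Fix a pattern $\sigma$ of $k$ replicas and one of its groups, of size $\ell$. Let $f(i_1,\dots,i_k)$ be the indicator of $\sigma$. Consider a list $i_1,\dots,i_k$ with this pattern, call $i$ the state of the chosen group, and put $w=w_i$ and $W=w_{i_1}\cdots w_{i_k}$. Lowering $E_i$ by $Th$ multiplies $z_i$ by $e^h$ and $\cZ$ by $1+(e^h-1)w$. It thus multiplies $W$ by
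\[
J_h(w)=\frac{e^{\ell h}}{[1+(e^h-1)w]^k}.
\]
With the other energies fixed, the change of variable $E_i\to E_i-Th$ gives
\[
\int dE_i\,P(E_i)\,W=\int dE_i\,P(E_i-Th)\,WJ_h(w)\ \ge\int dE_i\,P(E_i)\,WR_hJ_h(w),
\]
where the last step discards the region $P(E_i)=0$. Averaging over the other energies and summing over the lists, we get
\be
\langle f\rangle\ge\langle fR_hJ_h(w)\rangle\ge\langle f\,e^{-\mu h}J_h(w)\rangle-o(1). \label{ineq}
\ee
The second inequality holds because $fJ_h$ is non-negative and bounded, while $\langle(e^{-\mu h}-R_h)_+\rangle\to0$ by (\ref{R}) and $R_h\ge0$.

Now $e^{-\mu h}J_h(w)=1+h(\ell-\mu-kw)+O(h^2)$, uniformly for $0\le w\le1$. So, for fixed $|h|\le1$,
\[
h\,\langle f\,(\ell-\mu-kw)\rangle\le Ch^2+o(1),
\]
with $C$ depending only on $k$ and $\mu$. The average does not depend on $h$, and $h$ can have either sign. Letting $M\to\infty$ and then $h\to0$, we conclude that
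\be
\boxed{\ \langle f\,w\rangle=\frac{\ell-\mu}{k}\,\langle f\rangle+o(1).\ } \label{main}
\ee

The left side is the probability that the first $k$ replicas have the pattern $\sigma$ and that the next one joins the chosen group. Equation (\ref{main}) is thus the rule (\ref{rule}) with $m=\mu$. The probability of a new group follows by subtraction, and induction on $k$ gives (\ref{parisi}). This proves iii) in the frozen phase.

\subsection{The high temperature phase}\label{high}

It remains to show that $Y_2\to0$ in the other cases, so that all replicas are distinct. We use $(\max_iw_i)^2\le\sum_iw_i^2\le\max_iw_i$.

If $\mu>\mu_c$, then $\max\varphi>1$, whereas typically $z_i\le e^{\lambda(1+\eps)}$ for all $i$. Hence $\max_iw_i\to0$ in probability. If $\mu=1\le\delta$, observe that $\max_iw_i=1/\sum_ie^{-(E_i-E^*)/T}$ decreases with $T$. Comparison with any $\mu'<1$ gives $\limsup Y_2\le\sqrt{1-\mu'}$, which is arbitrarily small. The proof of the Theorem is complete.

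\subsection{Physical interpretation}

Each term of $\ell-\mu-kw$ has a simple origin. Lowering a level favours the $\ell$ replicas which sit on it, makes the sample rarer at the rate $\mu$, and increases each of the $k$ normalising factors $\cZ$ at the rate $w$. The $n=0$ counting expresses the balance of these three effects.

The free energy is fixed by the coarse property (\ref{coarse}), but the weights also need the local property (\ref{local}). This agrees with what is known for integer valued energies, where the one step solution gives the right free energy and the wrong overlaps \cite{DM2}.

Two features of Section \ref{shift} will be used below. First, $f$ can be any function of $i_1,\dots,i_k$ with values in $[0,1]$ which vanishes outside the pattern $\sigma$, and it may depend on $M$. Second, independence played no role. For any countable family of levels with $\cZ<\infty$, (\ref{R}) implies (\ref{main}), provided $P$ is read as the conditional density of $E_i$ given the other energies.

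\section{The model in $d$ dimensions}

Give each site $x\in\mathbb Z^d$ the energy $V_x=E_x+U_x$, where $U_x=\kappa|x|^2/2$ and the $E_x$ are independent with density (\ref{tail}). Now $z_x=e^{-V_x/T}$. We let $\kappa\to0$, define $E_c,\rho,\mu$ as before with $M=\kappa^{-d/2}$, and set
\[
\xi=(\kappa\rho)^{-1/2},\qquad V_c=E_c+\frac d{2\rho}\log\frac\rho{2\pi}.
\]
Note that $\xi\to\infty$ and $\rho U_x=|x/\xi|^2/2$. We shall prove the following.

a) If $V^*$ is the lowest energy and $x^*$ its position, then $\rho(V^*-V_c)$ tends in law to a Gumbel variable and $x^*/\xi$ to a standard Gaussian vector.

b) Parts ii) (in probability) and iii) of the Theorem remain true.

c) For $\mu<\mu_c$, the positions $x/\xi$ of the different groups of replicas tend in law to independent standard Gaussian vectors, independent of the pattern.

\subsection{Density of levels and ground state}

Let $Q$ stand for $P$ or $\cP$. Whenever $V/E_c\to1$,
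\be
\xi^{-d}\sum_x\left|\frac{Q(V-U_x)}{Q(V)}-e^{-|x/\xi|^2/2}\right|\to0. \label{sum}
\ee
Indeed, by (\ref{local}) the summand tends to zero uniformly for bounded $x/\xi$. To dominate it, let $\alpha'$ be the exponent in the prefactor of $Q$, and put $a=U_x/|V|$. For small $\kappa$,
\[
\frac{Q(V-U_x)}{Q(V)}\le2(1+a)^{-\alpha'-\delta B|V|^\delta}\le2(1+a)^{-\rho|V|/2}\le2\Big(1+\frac{\rho U_x}{2d}\Big)^{-d}.
\]
We have used in turn $(1+a)^\delta-1\ge\delta\log(1+a)$, the relation $\delta B|V|^\delta\sim\rho|V|\to\infty$, and Bernoulli's inequality. The last bound is an integrable function of $x/\xi$, and (\ref{sum}) follows.

Take $V=V_c+u/\rho$. As $\rho(V-E_c)=O(\log\log M)$, (\ref{tail}) gives $M\cP(V)\sim e^{\rho(V-E_c)}$. By (\ref{sum}), $\sum_x\cP(V-U_x)\to e^u$, so that
\[
\Pr(V^*>V)=\prod_x[1-\cP(V-U_x)]\to\exp(-e^u).
\]
Given $V^*=V$, the probability that $x^*=x$ is proportional to $P(V-U_x)/[1-\cP(V-U_x)]$, which is asymptotically Gaussian by (\ref{sum}). This proves a), along the lines of \cite{BM}.

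To repeat Section \ref{count} with $s_x=V_x/E_c$, we need substitutes for (\ref{coarse}) and (\ref{bulk}). Let $b(a)$ be the number of sites with $U_x<a$. It vanishes for $a\le0$, and satisfies $b(1)\ge cM$ and $b(a)\le CM(1+a)^{d/2}$ for $a>0$. Therefore $\overline{\cN(s)}=\overline{b(sE_c-E)}$ lies between
\[
cM\,\cP(sE_c-1)\qquad\text{and}\qquad CM\int_{-\infty}^{sE_c}dE\,P(E)(1+|E|)^{d/2},
\]
both of which are $M^{1-s^\delta+o(1)}$. Next, $\min(z_x,1)$ is the probability that $V_x<T\tau$, for a standard exponential variable $\tau$. The mean of $\sum_x\min(z_x,1)$ is thus the mean of $b(T\tau-E)$, which is at most $C'M(1+T)^{d/2}=M^{1+o(1)}$. In particular $\cZ$ is almost surely finite.

Sections \ref{count} and \ref{high} now apply as they stand, the critical case being a consequence of the frozen one. In place of (\ref{edge}), we obtain $V_{x_1}/E_c\to1$ for a replica $x_1$ when $\mu<\mu_c$.

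\subsection{Positions of the replicas}

Let $\mu<\mu_c$ and $k\ge0$. Consider the event that $k$ replicas are at $X=(x_1,\dots,x_k)$, and that the next one is at a new site $x$ whose energy lies in $dV$. Its probability is
\[
P(V-U_x)\,dV\ \overline{\left(\frac{z_{x_1}\cdots z_{x_k}\,e^{-V/T}}{(\cZ-z_x+e^{-V/T})^{k+1}}\right)} .
\]
Erase the term $-z_x$. In the spirit of the cavity method, this amounts to leaving a spare independent level at $x$ in the denominator. The measure decreases, and since $U_x\ge0$ the total mass lost is at most
\[
\big\langle1-(1+e^{-E'/T}/\cZ)^{-k-1}\big\rangle,
\]
where $E'$ is an independent energy. This tends to zero, because $e^{-E'/T}=e^{o(\lambda)}$ and $\cZ=e^{\lambda(1+o(1))}$ in probability.

After the erasure, the only dependence on $x\notin X$ is through $P(V-U_x)$. Moreover $V/E_c\to1$ outside a set of vanishing mass. By (\ref{sum}), the conditional law of $x$ is then within $o(1)$, in total variation and uniformly in $X$, of the lattice Gaussian of width $\xi$. In words, a replica which starts a new group has a Gaussian position, independent of the previous replicas.

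The case $k=0$ shows that $\rho U_{x_1}$ is bounded in probability. Hence $U_{x_1}/E_c\to0$ and $E_{x_1}/E_c\to1$, so that (\ref{R}) holds. Equation (\ref{main}), with $f$ depending on the positions, then says that an old group is joined with probability $(\ell-\mu)/k$, again independently of the positions. Induction on $k$ completes the proof of b) and c).

\subsection{The limiting Gibbs measure}

Let $\Gamma_1<\Gamma_2<\cdots$ be the points of a unit Poisson process on $(0,\infty)$, and let $y_1,y_2,\dots$ be independent standard Gaussian vectors, independent of the $\Gamma_j$. For $\mu<\mu_c$, the results above mean that, in law,
\be
G_\kappa\equiv\sum_xw_x\delta_{x/\xi}\ \longrightarrow\ G\equiv\frac{\sum_j\Gamma_j^{-1/\mu}\,\delta_{y_j}}{\sum_j\Gamma_j^{-1/\mu}}. \label{G}
\ee
To see this without computation, apply the Theorem to the density $P(E)=e^E$, $E<0$, with $T=\mu$. The $e^{E_i}$ are uniform, so their ordered values are distributed as $\Gamma_j/\Gamma_{M+1}$. The weights are then proportional to $\Gamma_j^{-1/\mu}$, $j\le M$. Letting $M\to\infty$, we see that replicas drawn from $G$ have the pattern probabilities $p_\mu$. By b) and c), the replicas of $G_\kappa$ converge in law to those of $G$. All joint moments of integrals of bounded continuous functions therefore converge, which is (\ref{G}).

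\section{Decaying Burgers turbulence}

With viscosity $T/2$ and time $1/\kappa$, the Cole--Hopf formula gives the velocity field
\[
v=-T\nabla\log\cZ,\qquad \cZ(x_0)=\sum_x\exp\Big(-\frac{E_x+\kappa|x-x_0|^2/2}{T}\Big).
\]
Choose $T=\mu/\rho$ with $\mu<\mu_c$ fixed. In reduced units,
\be
\frac{v(\xi y)}{\kappa\xi}=y-\frac{\int y'\,e^{y\cdot y'/\mu}\,G_\kappa(dy')}{\int e^{y\cdot y'/\mu}\,G_\kappa(dy')}. \label{v}
\ee

To pass to the limit we must check that large $y'$ do not matter. We have $\log\cZ(0)+V_c/T=-\rho(V^*-V_c)/\mu-\log\max_xw_x$, which is bounded in probability by a) and (\ref{beta}). The denominator of (\ref{v}) equals $e^{|y|^2/2\mu}\cZ(\xi y)/\cZ(0)$, and $\cZ(\xi y)$ has the law of $\cZ(0)$ when $\xi y\in\mathbb Z^d$. For such $y$, taken bounded, the denominator is thus bounded in probability. Choosing these points along the positive and negative coordinate axes, we find that $\int e^{K|y'|}G_\kappa(dy')$ is bounded in probability for every $K$. The same integral for $G$ has a finite mean. We may therefore cut off both integrals in (\ref{v}) and use (\ref{G}).

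Jointly at any finite set of points, (\ref{v}) thus converges in law to
\be
v_\mu(y)=\frac{\sum_j(y-y_j)\exp(-[e_j+|y-y_j|^2/2]/\mu)}{\sum_j\exp(-[e_j+|y-y_j|^2/2]/\mu)},\qquad e_j=\log\Gamma_j-\frac{|y_j|^2}2 . \label{vmu}
\ee
This is the velocity field of the one step solution. By a change of variables, the pairs $(y_j,e_j)$ form a Poisson process of intensity $(2\pi)^{-d/2}\exp(e)\,dy\,de$, which is invariant under translations of $y$.

When $\mu\to0$, the almost surely unique term minimising $e_j+|y-y_j|^2/2$ takes over, and $v_\mu(y)\to y-y_j$. This is Kida's construction \cite{Kida}. By translation invariance and Jensen's inequality applied to $v_\mu(0)=-\int y'G(dy')$, we have $\overline{|v_\mu(y)|^p}\le\overline{|y_1|^p}$ for every $p\ge1$. All correlation functions of $v_\mu$ therefore tend to those of Kida's field. For the two point function, this is the agreement obtained in \cite{BM,BMP} by computing both sides.

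\section{Correlated levels and perspectives}

Bouchaud and M\'ezard conjectured that Gaussian energies with spectrum $|q|^{\eta-2}$ remain in the one step class for $\eta>2-d$. Since Section \ref{shift} does not use independence, it can be applied to this question. (Logarithmically correlated fields were treated through the Ghirlanda--Guerra identities in \cite{AZ}.)

Let $E_x$ be a centred stationary Gaussian field of unit variance on $\mathbb Z^d$, restricted to a cube of $M$ sites. Suppose that it has a spectral density $S$ with $K=\int1/S<\infty$, integrals being normalised over the Brillouin zone. This covers $S\propto|q|^{\eta-2}$ for $2-d<\eta<2+d$. Here $\delta=2$ and $\rho=|E_c|\sim\sqrt{2\log M}$. We claim that for $\mu<1$, $F/E_c\to1$ in probability and the pattern probabilities tend to $p_\mu$.

The upper bounds of Section \ref{count} involve only first moments. As a lower bound it is enough to have $\max_xs_x\ge1-o(1)$. The covariance tends to zero at infinity by the Riemann--Lebesgue lemma, so it is at most $\eps$ between distinct sites of some sublattice of positive density. Slepian's inequality \cite{Sle} states that raising the covariances of a centred Gaussian vector, at fixed variances, makes its maximum stochastically smaller. Comparing with $\sqrt\eps\,g+\sqrt{1-\eps}\,g_x$, where $g$ and the $g_x$ are independent standard Gaussians, we get $\max_xs_x\ge\sqrt{1-\eps}-o(1)$ typically. Hence $F/E_c\to1$, and (\ref{edge}) holds.

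It remains to check (\ref{R}). If $\Lambda$ is the inverse of the covariance matrix in the cube, the ratio of conditional densities at the site $x$ is
\[
R_h=\exp\big[Th(E_x+D_x)-T^2h^2\Lambda_{xx}/2\big],\qquad D_x=(\Lambda E)_x-E_x .
\]
The conditional variance $1/\Lambda_{xx}$ is the minimum of $\int|\hat a|^2S$ over the vectors $a$ with $a_x=1$, where $\hat a$ is the Fourier transform. As $1\le(\int|\hat a|)^2\le K\int|\hat a|^2S$, we recover Kolmogorov's interpolation bound $\Lambda_{xx}\le K$. The Gaussian variable $D_x$ is uncorrelated with $E_x$, and has variance $\Lambda_{xx}-1\le K$. The mean number of sites with $s_x>1-\gamma$ and $|D_x|>\eps|E_c|$ is therefore at most $M^{2\gamma-\eps^2/K+o(1)}$, which vanishes for small $\gamma$. Together with (\ref{edge}), this gives $D_x/E_c\to0$ at an occupied site. Since $TE_c\to-\mu$ and $T\to0$, (\ref{R}) follows, and so does the claim.

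\medskip
To summarize, the one step rule with $m=\mu$ holds as soon as lowering an occupied level by $Th$ multiplies its conditional density by $e^{-\mu h}$, with an error that vanishes in probability. We have checked this in the frozen phase for:

i) independent levels with the tail (\ref{tail}), with or without a harmonic potential;

ii) stationary Gaussian lattice fields with an integrable inverse spectral density.

We have not treated the high temperature free energy of the correlated model, nor the strongly correlated case $\eta\le2-d$. In the latter one expects whole valleys to replace single levels, and it would be interesting to know whether shifting a valley leads as directly to the further steps of Parisi's scheme.

\end{document}
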